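\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{dff}{Definition}

\newcommand{\K}{\mathbf{K}}\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\mathbf{A}}\newcommand{\m}{\mathbf{m}}
\newcommand{\dd}{\mathbf{d}}\newcommand{\E}{\mathbf{E}}
\newcommand{\ch}{\mathcal{H}}\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathbb{N}}\newcommand{\np}{\langle p\rangle}
\newcommand{\lea}{<^+}\newcommand{\lel}{<^{\log}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{\vspace*{-3pc}On Explaining Away Anomalies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can anomalies be removed by choosing the model after seeing the data? Under the Independence Postulate (IP) they cannot. If a sequence with infinitely many distinct terms has finite mutual information with the halting sequence, then for all large $n$, every model, computable or not, leaves an anomaly of size at least $n-\log n-\K(n)$ among its first $2^n$ distinct terms. A series test shows that this rate is sharp. Without IP, there are sequences whose anomalies can all be explained away. One is computable from $\emptyset'''$, and none is computable from $\emptyset''$.
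\end{abstract}

\section{Introduction}
An observation is anomalous only with respect to a model, and a common response to an anomaly is to change the model. Let $\tau\in\N^\N$ have infinitely many distinct terms, and let $\tau(n)$ be the set of the first $2^n$ of them. The size of an anomaly $a$ under a probability $p$ is its randomness deficiency $\dd(a|p)$, which is measured given a description of $p$. With $\ch$ the halting sequence, Epstein \cite{Eps23a} showed for computable $p$ that
\begin{equation}\label{eq:eps}
s_{\tau,p}=\sup_n\Big(n-3\K(n)-\max_{a\in\tau(n)}\dd(a|p)\Big)\lel\I(\langle\tau\rangle:\ch)+O(\log\K(p)).
\end{equation}
IP makes the information term finite for physical $\tau$. The last term, however, leaves a way out: the bound becomes empty if one may refit $p$ at each $n$ and make it complex enough. This article studies the anomaly that survives every choice of model,
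\[
\A(D)=\min_p\max_{a\in D}\dd(a|p).
\]
There are four results.
\begin{enumerate}
\item If $\I(\langle\tau\rangle:\ch)<\infty$, then $\A(\tau(n))\ge n-\log n-\K(n)$ for all large $n$. The complexity of the model does not appear (Theorem~\ref{thr:persist}).
\item For computable $g$, the bound $\A(\tau(n))\ge n-g(n)-O(1)$ holds for all such $\tau$ if and only if $\sum_n n2^{-g(n)}<\infty$ (Theorem~\ref{thr:series}).
\item For some such $\tau$ and infinitely many $n$, a model of complexity at most $n$ comes within $O(\log\log n)$ of the lower bound. It follows that the term $O(\log\K(p))$ in \eqref{eq:eps} has the right order (Theorem~\ref{thr:simple}).
\item Some $\tau$ computable from $\emptyset'''$ has $\A(\tau(n))\le0$ for all $n$. No $\tau$ computable from $\emptyset''$ keeps $\A(\tau(n))$ bounded (Theorem~\ref{thr:jumps}).
\end{enumerate}
The last result shows where IP is needed. Under one fixed model every $\tau$ has unbounded anomalies, with or without IP (Lemma~\ref{lmm:light}). Once models may be revised, anomaly-free sequences exist, and IP excludes them.

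\section{Related Work}
IP is due to Levin \cite{Lev84,Lev13}. Anomalies in sampling methods were studied in \cite{Eps21,Eps22a}. Inequality \eqref{eq:eps} also appears in \cite{Eps22b}, which mentions an extension to uncomputable measures. A version for real observations, with $\K(n)$ in place of $3\K(n)$, is stated in \cite{Eps23b} and retains the logarithm of the complexity of the measure. For fixed $p$ and simple $n$ these bounds are stronger than Theorem~\ref{thr:persist}, and Theorem~\ref{thr:simple} shows that this is unavoidable. We know of no earlier bound that is uniform in $p$.

The use of random hitting sets and of approximations to the halting probability comes from \cite{EL11,Eps21}. There one set is chosen for one measure. Here a partition is chosen before the measure is known.

Levin's neutral measures \cite{Lev76,Gac05,DM13} make every point of a compact space random. They do not conflict with our results, because their tests cannot read a particular description of the measure. Milovanov \cite{Mil15} studies models for several strings through a joint deficiency, while $\A$ concerns the worst single element. The divergence of $\dd(a|p)$ for fixed computable $p$ is known from the theory of Solovay functions \cite{BD09}. Theorem~\ref{thr:jumps}(a) rests on an effective form of Pt\'ak's lemma on convex means \cite{Pta63}, which we prove in the case needed, and uses the low basis theorem as in \cite{NST05}. Part (b) uses the standard random construction of a dominating set \cite{AS16}.

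\section{Conventions}
Logarithms are binary and intervals are sets of integers. $\K(x|y)$ is prefix complexity, where $y$ is a string or an oracle, and $\m(x)=2^{-\K(x)}$. The coding theorem says that $\K(x|y)\le-\log\mu(x)+O(1)$ whenever a fixed algorithm lower computes the semimeasure $\mu$ from $y$. We write $\lea f$ for $<f+O(1)$ and $\lel f$ for $<f+O(\log(f+1))$. Put $\I(x:y)=\K(x)+\K(y)-\K(x,y)$ and $\I(x;\ch)=\K(x)-\K(x|\ch)$.

\begin{dff}[Information \cite{Lev74}]
$\I(\alpha:\beta)=\log\sum_{x,y}2^{\I(x:y)-\K(x|\alpha)-\K(y|\beta)}$.
\end{dff}
\noindent Keeping one term with $y=x$ gives
\begin{equation}\label{eq:info}
\I(x;\ch)\lea\I(\alpha:\ch)+\K(x|\alpha).
\end{equation}
Throughout, $\tau\in\N^\N$ has infinitely many distinct terms, $\langle\tau\rangle$ is its standard binary encoding, $n\ge1$, and $h_\tau=\max\{2,\lceil\I(\langle\tau\rangle:\ch)\rceil\}$. We need only one consequence of IP: if $\tau$ has a $k$-bit physical address, then $h_\tau\lea k$.

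\begin{dff}[Models]
A model is a probability $p$ over $\N$ with a name $\np$, which is a program or an oracle giving the values of $p$ to any precision. A model is elementary if it has finite support and rational values and is named by its table. The deficiency is $\dd(a|p)=\lfloor-\log p(a)\rfloor-\K(a|\np)$, and is infinite if $p(a)=0$. For finite nonempty $D$, the minimum in $\A(D)$ is over all models.
\end{dff}
\noindent Our lower bounds on $\A$ hold for all models, and our upper bounds use elementary ones. For finite names, $\K(p)=\K(\np)$. We have $\dd(a|p)\ge-O(1)$ and
\begin{equation}\label{eq:kraft}
\sum_{a:\,p(a)>0}p(a)2^{\dd(a|p)}\le1.
\end{equation}
From $\np$ and $r\in\N$ one can compute a number $X_r(p)$ with $p([X_r(p),\infty))\le2^{-r}$.

Let $\m_t$ be computable rational approximations increasing to $\m$, with $\m_t(x)=0$ for $x\ge t$. Put $\Omega=\sum_x\m(x)$ and $\Omega_t=\sum_x\m_t(x)$, so $\Omega_t<\Omega\le1$. Let $\omega_j$ be the largest multiple of $2^{-j}$ strictly below $\Omega$, and let $T_j$ be the least $t$ with $\Omega_t\ge\omega_j$. The times $T_j$ start at $T_0=0$ and are nondecreasing, unbounded and computable from $\ch$. They have two further properties.
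\begin{itemize}
\item[(T1)] $\Omega-\Omega_{T_j}\le2^{-j}$. In particular, $\sum_{x\ge T_j}\m(x)\le2^{-j}$.
\item[(T2)] For $r\le j$, the time $T_j$ can be computed from $r$, $j$, any $t\ge T_r$, and $j-r$ more bits. Indeed $\omega_r=2^{-r}\lfloor2^r\Omega_t\rfloor$, and the extra bits specify $\omega_j$.
\end{itemize}

\section{Results}
\begin{lmm}\label{lmm:light}
Suppose an algorithm, given $\np$ and a string $z$, outputs a rational $\epsilon>0$ and enumerates a set $C$ with $p(C)\le\epsilon$. Then every $a\in C$ has
\[
\dd(a|p)\ge-\log\epsilon-\K(z|\np)-O(1),
\]
where the constant depends only on the algorithm. In particular, $\dd(a|p)\ge r-\K(r)-O(1)$ for all $a\ge X_r(p)$, so $\dd(a|p)\to\infty$ as $a\to\infty$.
\end{lmm}
\begin{proof}
Apply the coding theorem to the semimeasure that equals $p/\epsilon$ on $C$ and $0$ elsewhere. For the second claim take $z=r$ and $C=[X_r(p),\infty)$.
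\end{proof}

The next lemma gives many disjoint sets that all meet the observations. Any model must give one of them little mass.

\begin{lmm}\label{lmm:color}
There is a constant $c_0$ with the following property. Let $n,j\ge1$ and suppose $q=\lfloor2^{n-2}/(n+j)\rfloor\ge1$. From $n$, $j$ and $T_j$ one can compute disjoint finite sets $C_1,\dots,C_q\subset[n,\infty)$ such that, if $x$ is a list of at least $2^n$ distinct numbers with
$\I(x;\ch)\le j-2\log j-c_0$, then each $C_i$ contains one of the first $2^n$ entries of $x$.
\end{lmm}
\begin{proof}
Say that a list of at least $2^n$ distinct numbers \emph{escapes} if its first $2^n$ entries miss some $C_i$. Take the finitely many numbers $\ge n$ that occur in lists in the support of $\m_{T_j}$. Put each into one of the $q$ sets, uniformly and independently. At least $2^{n-1}$ of the first $2^n$ entries of a list are $\ge n$. So a list in the support escapes with probability at most
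\[
q(1-1/q)^{2^{n-1}}\le2^ne^{-2(n+j)}\le2^{-n-j}.
\]
Exhaustive search therefore finds sets for which the escaping lists have $\m_{T_j}$-mass at most $2^{-n-j}$.

Let $Y_j$ be the set of lists that escape for this $j$ and some $n$. By (T1),
\[
\m(Y_j)\le\sum_{n\ge1}2^{-n-j}+(\Omega-\Omega_{T_j})\le2^{1-j}.
\]
The set $Y_j$ can be enumerated from $j$ and $\ch$. The coding theorem, applied to $2^{j-1}\m$ restricted to $Y_j$, gives $\K(x|\ch)\lea\K(x)-j+2\log j$ for $x\in Y_j$. For large enough $c_0$, all $x\in Y_j$ thus have $\I(x;\ch)>j-2\log j-c_0$.
\end{proof}

\begin{thr}\label{thr:persist}
For $\tau$ with $h_\tau<\infty$, let $s_\tau=\sup_n\big(n-\log n-\K(n)-\A(\tau(n))\big)$. Then $s_\tau\lel h_\tau$. Moreover, the expression under the supremum tends to $-\infty$.
\end{thr}
\begin{proof}
Fix $n$ and a model $p$, and write $h=h_\tau$. Let $r$ satisfy $T_r\le n<T_{r+1}$, and put $L=\log(h+r)\ge1$. We show, with an absolute constant, that
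\begin{equation}\label{eq:main}
\max_{a\in\tau(n)}\dd(a|p)\ge n-\log n-\K(n)+r-h-O(L).
\end{equation}
This suffices, since $L\le\log h+\log(r+1)$ and $r\to\infty$ as $n\to\infty$.

Let $x$ list the first $2^{T_{r+1}}$ distinct terms of $\tau$, so its first $2^n$ entries form $\tau(n)$. By (T2), $\K(x|\langle\tau\rangle)\le r+O(L)$. By \eqref{eq:info}, $\I(x;\ch)\le h+r+O(L)$. Hence $j=h+r+\lceil cL\rceil$, for a large absolute constant $c$, satisfies $\I(x;\ch)\le j-2\log j-c_0$. Note that $\log j=O(L)$.

Let $q=\lfloor2^{n-2}/(n+j)\rfloor$. If $q=0$, then $n-\log n\le\log j+3$. Since (T1) gives $\K(n)\ge r$, inequality \eqref{eq:main} then follows from $\dd\ge-O(1)$. So assume $q\ge1$. Then $\log q\ge n-\log n-O(L)$, and $\tau(n)$ meets all the sets $C_1,\dots,C_q$ of Lemma~\ref{lmm:color}. These sets are computed from $z=(n,r,j,T_j)$. As $n\ge T_r$, (T2) gives $\K(z|n)\le j-r+O(L)$, so
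\begin{equation}\label{eq:z}
\K(z|\np)\le\K(n|\np)+h+O(L).
\end{equation}

\emph{Case 1: $X_r(p)\le n$.} The $C_i$ are disjoint subsets of $[n,\infty)$, which has mass at most $2^{-r}$. From $\np$ and $z$ we can find an $i$ with $p(C_i)<2^{1-r}/q$. By Lemma~\ref{lmm:light} and \eqref{eq:z}, every $a\in C_i$ has
\[
\dd(a|p)\ge r+\log q-\K(n)-h-O(L).
\]

\emph{Case 2: $X_r(p)>n$.} Then $X_r(p)\ge T_r$, so by (T2) the time $T_r$ can be computed from $\np$ and $r$. By (T1), $2^r\m$ restricted to $[T_r,\infty)$ is a semimeasure. Hence $\K(n|\np)\le\K(n)-r+O(L)$. From $\np$ and $z$ we can find an $i$ with $p(C_i)<2/q$. Lemma~\ref{lmm:light} and \eqref{eq:z} give the same bound as in Case 1.

In both cases $C_i$ meets $\tau(n)$, which proves \eqref{eq:main}.
\end{proof}

If $\tau$ has a $k$-bit physical address, then IP and Theorem~\ref{thr:persist} give $s_\tau\lel k$. No choice of model, however complex, removes the anomalies of a physical sequence.

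We turn to what a well chosen model can achieve. The next lemma proposes models one after another, each favoring the anomalies found so far for its predecessors. An entropy count shows that new anomalies cannot keep up.

\begin{lmm}\label{lmm:build}
Let $0<\delta<1$ be rational and let $U=[M,M')$ with $1\le M<M'$. Let $V$ be a finite set of integers $n\ge8$, and let $\ell_n$, $n\in V$, be distinct integers. Assume that
\begin{gather}
\ell_n\ge3n/4,\qquad2^{\ell_n}>4M,\qquad32n^22^{-n/4}\le\delta\qquad\text{for all }n\in V,\label{eq:large}\\
\sum_{n\in V}n2^{\ell_n-n}>2^{10}/\delta.\label{eq:sum}
\end{gather}
From these data one can enumerate at most $2^{(\max V)/8}$ elementary models with the following property. For some $n\in V$, with probability greater than $1-\delta$ over $2^n$ independent uniform draws from $U$, one of the models has $\dd(a|p)<\ell_n$ for all drawn $a$ and all $a<M$.
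\end{lmm}
\begin{proof}
Write $u_W$ for the uniform probability on $W$, and $u=u_U$. Let $J_n=\lfloor n/8\rfloor\ge n/16$ and $J=\max_{n\in V}J_n$. Split the indices $0\le i<2^J$ into consecutive \emph{$n$-blocks} of length $2^{J_n}$.

\emph{Construction.} We issue models $p_0,p_1,\dots$, at most $2^J$ in all. Once $p_i$ is issued, we begin to enumerate the sets
\[
B_{i,n}=\{a\in U:\dd(a|p_i)\ge\ell_n\},\qquad n\in V.
\]
By \eqref{eq:kraft}, $p_i(B_{i,n})\le2^{-\ell_n}$. At the moment when $p_i$ is to be issued, let $W_{i,n}$ be the union of the parts enumerated so far of the sets $B_{e,n}$, over all $e<i$ in the $n$-block of $i$. Put
\[
p_i=\lambda_iu+\tfrac14u_{[0,M)}+\sum_{n\in V:\,W_{i,n}\ne\emptyset}\frac{u_{W_{i,n}}}{4n^2},
\]
where $\lambda_i\ge1/4$ makes the total mass $1$. For $a<M$ we have $\dd(a|p_i)\le\log(4M)<\ell_n$.

After issuing $p_i$, wait until the following holds for every $n\in V$: with probability at least $\delta$, a sample of $2^n$ draws meets the enumerated part of each of $B_{0,n},\dots,B_{i,n}$. Then go on to $p_{i+1}$.

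If some wait never ends, the condition fails for some $n$ even after these finite sets are fully enumerated. With probability greater than $1-\delta$ the sample then misses some $B_{e,n}$, and the lemma holds. So suppose that all $2^J$ models are issued. We derive a contradiction.

\emph{Fresh anomalies.} Fix $n\in V$ and an $n$-block. All indices in this step and the next lie in this block, and we drop the subscript $n$ from $B$, $W$ and $\ell$. The sets $W_i$ increase with $i$. From the definition of $p_i$,
\[
u(B_i)\le2^{2-\ell}\le\tfrac12,\qquad u(W_i)\le2^{J_n+2-\ell},\qquad u(B_i\cap W_i)\le4n^22^{-\ell}u(W_i).
\]
Let $P$ be the law of the $2^n$ draws. By \eqref{eq:large}, the $P$-probability of meeting some $B_i\cap W_i$ is at most $16n^22^{n+2J_n-2\ell}\le16n^22^{-n/4}\le\delta/2$.

Put $C_i=B_i\setminus W_i$. For an index $v$ other than the first of the block, let $E_v$ be the event that the sample meets $C_i\cap W_v$ for every $i<v$. The wait before $p_v$ ended, so with probability at least $\delta$ the sample meets $B_i\cap W_v$ for every $i<v$. Hence $P(E_v)\ge\delta/2$.

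Let $Q_i$ be the law of $2^n$ independent uniform draws from $U\setminus C_i$. Then
\begin{equation}\label{eq:split}
Q_i(E_v)=0\quad\text{for }i<v,\qquad\qquad Q_i(E_v)\ge\delta/2\quad\text{for }i\ge v.
\end{equation}
The first claim is immediate. For the second, obtain a $Q_i$-sample from a $P$-sample by redrawing from $U\setminus C_i$ the points that fall in $C_i$. Since $W_v\subseteq W_i$ is disjoint from $C_i$, no point of $W_v$ is lost, and $E_v$ is preserved.

\emph{Entropy.} Choose an index $\iota$ uniformly from the block and then a sample $Z$ from $Q_\iota$. Write $\Ent$ for Shannon entropy. Reveal the $J_n$ bits of the position of $\iota$ in the block, starting with the most significant. Given the earlier bits, $\iota$ is uniform on a dyadic interval. The next bit tells whether $\iota\ge v$, where $v$ is the first index of the upper half. By \eqref{eq:split}, the event $Z\in E_v$ has conditional probability at least $\delta/4$ and forces this bit to be $1$. So the entropy of the bit, given $Z$ and the earlier bits, is at most $1-\delta/4$. By the chain rule,
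\[
\frac{n\delta}{64}\le\frac{J_n\delta}{4}\le\Ent(\iota)-\Ent(\iota|Z)=\Ent(Z)-\Ent(Z|\iota)\le2^n\,\E\log\frac1{1-u(C_\iota)}\le2^{n+1}\,\E\,u(B_\iota).
\]
The last step uses $-\log(1-y)\le2y$ for $0\le y\le1/2$.

\emph{Conclusion.} This holds in every $n$-block, so the average of $u(B_{i,n})$ over all $i<2^J$ is at least $n\delta2^{-n-7}$. On the other hand, the $\ell_n$ are distinct and $u\le4p_i$, so by \eqref{eq:kraft} every $i$ has
\[
\sum_{n\in V}2^{\ell_n}u(B_{i,n})\le2\sum_{a\in U}u(a)2^{\dd(a|p_i)}\le8.
\]
Averaging over $i$ gives $\sum_{n\in V}n2^{\ell_n-n}\le2^{10}/\delta$, contrary to \eqref{eq:sum}.
\end{proof}

We apply the lemma to sequences sampled in stages $j=j_0,j_0+1,\dots$, with $j_0\ge2$ and $M_{j_0}=1$. At stage $j$ an algorithm chooses a set $V_j$ and thresholds $\ell_n$ that meet the hypotheses of Lemma~\ref{lmm:build} for $M=M_j$ and $\delta=j^{-2}$. Put $N_j=2^{\max V_j}$ and $M_{j+1}=M_j+N_j^3$. Then append to $\tau$ a list of $N_j$ independent uniform draws from $[M_j,M_{j+1})$.

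\begin{lmm}\label{lmm:seq}
With probability one, this $\tau$ has $h_\tau<\infty$, and for all large $j$ there are $n\in V_j$ and an elementary model $p$ with
\[
\K(p)\le(\max V_j)/8+O(\log j),\qquad\max_{a\in\tau(n)}\dd(a|p)<\ell_n.
\]
\end{lmm}
\begin{proof}
Two draws of stage $j$ coincide with probability at most $1/N_j\le j^{-2}$. If none do, then for each $n\in V_j$ the set $\tau(n)$ consists of numbers below $M_j$ and numbers among the first $2^n$ draws of the stage. The conclusion of Lemma~\ref{lmm:build} fails with probability less than $j^{-2}$. By the Borel--Cantelli lemma, almost surely only finitely many stages fail in either way. The model is specified by $j$ and its place in the enumeration.

Finiteness of $h_\tau$ is Levin's conservation law \cite{Lev74}; we recall the proof. The semimeasure $x\mapsto\E\,2^{-\K(x|\langle\tau\rangle)}$ is lower computable, so it is $O(\m(x))$. Also $\sum_x2^{-\K(x,y)}=O(\m(y))$. Hence
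\[
\E\,2^{\I(\langle\tau\rangle:\ch)}\le O(1)\sum_{x,y}2^{\K(y)-\K(x,y)-\K(y|\ch)}\le O(1)\sum_y2^{-\K(y|\ch)}<\infty.\qedhere
\]
\end{proof}

\begin{thr}\label{thr:series}
Let $g:\N\to\N$ be computable.
\begin{itemize}
\item[(a)] If $\sum_nn2^{-g(n)}<\infty$, then every $\tau$ with $h_\tau<\infty$ has $\lim_n\big(\A(\tau(n))-n+g(n)\big)=+\infty$.
\item[(b)] If $\sum_nn2^{-g(n)}=\infty$, then some $\tau$ with $h_\tau<\infty$ has $\liminf_n\big(\A(\tau(n))-n+g(n)\big)=-\infty$.
\end{itemize}
\end{thr}
\begin{proof}
(a) The coding theorem gives $\K(n)+\log n\lea g(n)$. Apply Theorem~\ref{thr:persist}.

(b) The terms with $g(n)>n/8$ have a finite sum. Among the $n\ge8$ with $g(n)\le n/8$, keep only the least one for each value of $n-g(n)$. Call the resulting decidable set $S$. The terms that share a value $v=n-g(n)$ have the form $n2^{v-n}$, so their sum is at most four times the first of them. Thus $\sum_{n\in S}n2^{-g(n)}=\infty$.

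At stage $j$ put $\ell_n=n-g(n)-j$. These thresholds are distinct on $S$, and $\ell_n\ge3n/4$ for $n\in S$ with $n\ge8j$. Search for a finite set $V_j\subset S\cap[8j,\infty)$ whose elements are large enough for \eqref{eq:large} and which has $\sum_{n\in V_j}n2^{-g(n)}>2^{10+j}j^2$. This is \eqref{eq:sum}. By Lemma~\ref{lmm:seq}, almost every sampled $\tau$ has $h_\tau<\infty$ and, for all large $j$, has $\A(\tau(n))<n-g(n)-j$ for some $n\ge8j$.
\end{proof}

For example, with $N=2^n$ observations, finiteness of $h_\tau$ guarantees for large $n$ an anomaly of size
\[
\log N-2\log\log N-\gamma\log\log\log N
\]
against every model if and only if $\gamma>1$.

\begin{thr}\label{thr:simple}
There is a $\tau$ with $h_\tau<\infty$ such that, for every large $n$ that is a power of $8$, some elementary model $p$ with $\K(p)\le n$ has
\[
\max_{a\in\tau(n)}\dd(a|p)\le n-\log n+O(\log\log n).
\]
For this $\tau$ and all large $\kappa$, we have $\sup\{s_{\tau,p}:\K(p)\le\kappa\}\ge\log\kappa-O(\log\log\kappa)$.
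\end{thr}
\begin{proof}
At stage $j$ take $n=8^j$, $V_j=\{n\}$ and $\ell_n=n-3j+\lceil2\log j\rceil+11$. Then \eqref{eq:sum} holds. We have $M_j\le2^{3n/8+1}$, so \eqref{eq:large} holds if $j_0$ is large. Lemma~\ref{lmm:seq} gives the first claim. For these $n$ we have $\K(n)=O(\log\log n)$, so the model satisfies $s_{\tau,p}\ge\log n-O(\log\log n)$. Given $\kappa$, choose $n=8^j$ with $n\le\kappa<8n$.
\end{proof}

At these $n$, Theorem~\ref{thr:persist} shows that no model, of any complexity, does better by more than $O(\log\log n)$.

Finally we drop IP. Call $\tau$ \emph{explainable} if $\sup_n\A(\tau(n))<\infty$. By Theorem~\ref{thr:persist}, an explainable sequence has $h_\tau=\infty$.

\begin{thr}\label{thr:jumps}
\leavevmode
\begin{itemize}
\item[(a)] There is an increasing $\tau$, computable from $\emptyset'''$, with $\A(\tau(n))\le0$ for all $n$.
\item[(b)] No explainable sequence is computable from $\emptyset''$.
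\end{itemize}
\end{thr}
\begin{proof}
(a) Consider the maps that assign to each elementary $p$ a subset $G_p$ of its support, with $p(G_p)\ge1/2$ and $\dd(a|p)\le0$ for all $a\in G_p$. Coded as sets of pairs, they form a $\Pi^0_1$ class, which is nonempty by \eqref{eq:kraft}. By the low basis theorem \cite{JS72}, such a class has a member $G$ with $G'\equiv_T\emptyset'$. Let $\F$ be the family of all subsets of the sets $G_p$. It is enumerable from $G$, and each nonempty $D\in\F$ has $\A(D)\le0$.

Call a sequence $0=b_0<\dots<b_r$ \emph{viable} if for every $M>b_r$ there is a random member $F$ of $\F$, with $F\subseteq[0,M)$, such that for all $a\in[b_r,M)$,
\begin{equation}\label{eq:viable}
\Pr\big[\,a\in F\text{ and }F\text{ meets }[b_{i-1},b_i)\text{ for all }1\le i\le r\,\big]\ge2^{-r-1}.
\end{equation}
For each $M$ this is a finite system of rational linear inequalities on the law of $F$, so the law can be taken rational. Viability is therefore $\Pi^0_2$ relative to $G$, and decidable from $G''\equiv_T\emptyset''$.

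The sequence consisting of $b_0$ alone is viable. To see this, consider the finite game in which one player picks $a<M$, the other picks $F\in\F$ inside $[0,M)$, and the second player wins if $a\in F$. Against any rational mixed strategy $p$, the reply $G_p$ wins with probability at least $1/2$. The minimax theorem gives \eqref{eq:viable} for $r=0$.

Every viable sequence has a viable extension. Let $\nu$ be a weak limit point, as $M\to\infty$, of the witnessing laws on the compact space of subsets of $\N$. Events that depend on finitely many coordinates pass to the limit. So under $\nu$, inequality \eqref{eq:viable} holds for all $a\ge b_r$, and almost surely $F\cap[0,M)\in\F$ for all $M$. The event that $F$ meets $[b,\infty)$ but misses $[b_r,b)$ decreases to the empty set as $b\to\infty$. Choose $b_{r+1}>b_r$ so that this event has probability at most $2^{-r-2}$ for $b=b_{r+1}$. For $a\ge b_{r+1}$, adding to \eqref{eq:viable} the requirement that $F$ meet $[b_r,b_{r+1})$ then costs at most $2^{-r-2}$. The laws of $F\cap[0,M)$ under $\nu$ show that the extension is viable.

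Thus $\emptyset''$ computes $b_0<b_1<\cdots$ with all initial segments viable. Consider the tree of lists $(a_1,\dots,a_r)$ with $a_i\in[b_{i-1},b_i)$ and $\{a_1,\dots,a_r\}\in\F$. It is infinite by \eqref{eq:viable}. Both the tree and a bound on its branching are computable from $\emptyset''$, so $\emptyset'''$ computes an infinite path $\tau$. Every $\tau(n)$ lies in $\F$.

(b) Suppose $\tau$ is computable from $\emptyset''$ and $\A(\tau(n))\le c$ for all $n$. By Lemma~\ref{lmm:light} there is an $r$ such that, for every model, $\dd(b|p)\le c$ implies $b<X_r(p)$. By the limit lemma, applied twice, there are computable sets $D(n,a,t)$ of size $2^n$ with $\lim_a\lim_tD(n,a,t)=\tau(n)$.

Given $\np$ and $n$, put $t=X_r(p)$ and $D_a=D(n,a,t)$ for $a<t$. Select each element of $\bigcup_{a<t}D_a$ independently with probability $n2^{-n}$. Then add every $a<t$ for which no element of $D_a$ was selected. The resulting set meets $D_a\cup\{a\}$ for every $a<t$, and its expected $p$-mass is at most $n2^{-n}+e^{-n}\le(n+1)2^{-n}$. So from $\np$ and $n$ we can find a finite set $C$ with
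\[
p(C)<(n+2)2^{-n},\qquad C\cap(D_a\cup\{a\})\ne\emptyset\quad\text{for all }a<t.
\]
By Lemma~\ref{lmm:light}, all elements of $C$ have deficiency at least $n-O(\log n)$, with a constant independent of $p$. Fix $n$ so large that this exceeds $c$.

Choose a term $a$ of $\tau$ with $\lim_tD(n,a,t)=\tau(n)$. Then choose a term $b>a$ such that $D(n,a,t)=\tau(n)$ for all $t>b$. Some model $p$ has deficiency at most $c$ on all of $\tau(n)\cup\{a,b\}$. For this model $t=X_r(p)>b>a$, so $D_a=\tau(n)$. Hence $C$ meets $\tau(n)\cup\{a\}$, a contradiction.
\end{proof}

\section{Discussion}
Under IP, large anomalies belong to the observations and persist through every change of model. Refitting can help by about $\log\log N$ bits on $N$ observations, and in the example of Theorem~\ref{thr:simple} a model of $\log N$ bits already achieves this.

Two questions remain open. Theorem~\ref{thr:jumps} locates the first jump that computes an explainable sequence, but it does not characterize the Turing degrees that do. Also, the proof of Theorem~\ref{thr:persist} uses the fact that a probability over $\N$ has vanishing tails. We do not know whether the series test holds unchanged for real observations.

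\end{document}
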